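# A Short Proof of the Unified Auxiliary Function Theorem for Nonnegative Matrix Factorization

Claude

*Autonomous unpublished manuscript*

***Abstract*—Multiplicative algorithms for Nonnegative Matrix Factorization (NMF) owe their descent property to an auxiliary function that lies above the objective. Yang and Oja showed that every separable objective made of finitely many monomials with real exponents has an auxiliary function with only two exponents. Their proof sorts the monomials by curvature, bounds them by Jensen's inequality or by tangents, and merges the bounds with a four-case lemma. We prove the theorem without any of these steps. The variable is clipped to a box that grows around the current estimate, and the gap between the auxiliary function and the objective is seen to be nondecreasing in the size of the box. The original assumption of a stationary point is not needed. One tangent inequality recovers the particular exponents of Yang and Oja. The same proof applies to non-separable objectives, to quadratic factorizations, and to some divergences with no finite monomial expansion.**

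***Index Terms*—auxiliary function, divergence, multiplicative update, nonnegative matrix factorization.**

## I. Introduction

Nonnegative Matrix Factorization (NMF) is often computed by multiplicative updates, following Lee and Seung [1]. Each entry of a factor is multiplied by a power of the ratio between the negative and positive parts of the gradient. To show that the step lowers the objective, one exhibits an auxiliary function that the step minimizes.

Such functions have traditionally been built from convexity. De Pierro [2] used Jensen's inequality to separate the variables. Cao et al. [3] combined it with a tangent bound for the concave part of an objective, and this combination was applied to the β-divergences by Nakano et al. [4] and by Févotte and Idier [5]. Yang and Oja [6, Theorem 1] reached all finite sums of real powers by adding a third ingredient, an inequality that merges bounds with different exponents.

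Later work has kept this foundation. Zhao and Tan [7] extended the construction to regularized objectives, and both they and Takahashi et al. [8] studied convergence to stationary points. Recently, Hood and Schein [9] applied the Jensen and tangent bounds to general tensor contractions, assuming a decomposability condition to obtain closed-form updates. To our knowledge, the three-ingredient argument of [6] has remained the simplest proof of the general theorem.

Here we give a proof that compares derivatives and uses no convexity. If no entry of the variable changes by more than a factor $t$, then neither part of the gradient changes by more than a fixed power of $t$. We therefore travel from the current estimate to an arbitrary point along a path on which every moving entry has changed by exactly the largest factor. Along this path the auxiliary function grows at least as fast as the objective.

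The scaling estimate is a classical fact about positive homogeneous maps in Thompson's part metric [10], [11], and truncation at a variable level is familiar from proofs of maximum principles. We know of no earlier use of the two to verify an auxiliary function. The theorem and the form of the auxiliary function are due to Yang and Oja.

Section II fixes the notation. Section III proves the theorem and derives the exponents and the update rule. Section IV records what else the same proof covers, and Section V concludes.

## II. Nonnegative Matrix Factorization and Auxiliary Functions

NMF approximates $\mathbf X\in\mathbb R_+^{m\times n}$ by $\mathbf{WH}$, where $\mathbf W\in\mathbb R_+^{m\times r}$ and $\mathbf H\in\mathbb R_+^{r\times n}$. We hold $\mathbf H$ fixed, write $\mathbf W$ for the current estimate, and write $\mathbf U$ or $\mathbf V$ for the variable. Matrix inequalities are entrywise. A zero column of $\mathbf H$ contributes nothing that depends on the variable, so we discard such columns. Then $\mathbf{VH}>0$ whenever $\mathbf V>0$.

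The objectives considered in [6, Theorem 1] are

$$
\mathcal J(\mathbf V)=\sum_{d=1}^p\sum_{ij}f_{dij}(\mathbf{VH})_{ij}^{\tau_d}+\text{constant},\tag{1}
$$

with arbitrary real $f_{dij}$ and $\tau_d$. The exponents need not be distinct. We call the monomial $f_{dij}z^{\tau_d}$ *increasing* if $f_{dij}\tau_d>0$ and *decreasing* if $f_{dij}\tau_d<0$. The remaining monomials are absorbed into the constant. The gradient is

$$
\frac{\partial\mathcal J}{\partial V_{ik}}
=\sum_{d,j}f_{dij}\tau_d(\mathbf{VH})_{ij}^{\tau_d-1}H_{kj}
=\nabla^+_{ik}(\mathbf V)-\nabla^-_{ik}(\mathbf V),\tag{2}
$$

where $\nabla^+_{ik}$ collects the positive terms and $\nabla^-_{ik}$ collects the absolute values of the negative terms.

A function $G$ is *auxiliary* for $\mathcal J$ if $G(\mathbf W,\mathbf W)=\mathcal J(\mathbf W)$ and $G(\mathbf V,\mathbf W)\ge\mathcal J(\mathbf V)$ for all $\mathbf V$. Below it suffices to check $\mathbf V>0$. The inequality then extends by continuity to every $\mathbf V\ge0$ at which $\mathcal J$ is defined, with $G=+\infty$ allowed.

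## III. Multiplicative Algorithms for Separable Objectives

### A. The auxiliary function

**Theorem 1** (Yang and Oja): *For every objective (1) there are real numbers $\psi_{\max}>\psi_{\min}$ such that, for every $\mathbf W>0$,*

$$
G(\mathbf V,\mathbf W)=\sum_{ik}\left[\frac{W_{ik}}{\psi_{\max}}\left(\frac{V_{ik}}{W_{ik}}\right)^{\psi_{\max}}\nabla^+_{ik}(\mathbf W)-\frac{W_{ik}}{\psi_{\min}}\left(\frac{V_{ik}}{W_{ik}}\right)^{\psi_{\min}}\nabla^-_{ik}(\mathbf W)\right]+C\tag{3}
$$

*is auxiliary for $\mathcal J$. The constant $C$ is fixed by $G(\mathbf W,\mathbf W)=\mathcal J(\mathbf W)$.*

*Proof:* Choose $a,b\ge0$, not both zero, with $a\ge|\tau_d-1|$ for every increasing monomial and $b\ge|\tau_d-1|$ for every decreasing one. Put $\psi_{\max}=1+a$ and $\psi_{\min}=1-b$. (If $b=1$, either enlarge $b$ or read $u^0/0$ as $\ln u$ in (3).) Let $F=G(\cdot,\mathbf W)-\mathcal J$. We must show that $F\ge0$.

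*Step 1: Signs on the faces of a box*

Let $t\ge1$ and $\mathbf W/t\le\mathbf U\le t\mathbf W$. Since $\mathbf H\ge0$, each entry of $\mathbf{UH}$ is within a factor $t$ of the same entry of $\mathbf{WH}$. Each term of (2) at $\mathbf U$ is thus within a factor $t^{|\tau_d-1|}$ of its value at $\mathbf W$. Summing gives

$$
\begin{aligned}
t^{-a}\,\nabla^+_{ik}(\mathbf W)&\le\nabla^+_{ik}(\mathbf U)\le t^{a}\,\nabla^+_{ik}(\mathbf W),\\
t^{-b}\,\nabla^-_{ik}(\mathbf W)&\le\nabla^-_{ik}(\mathbf U)\le t^{b}\,\nabla^-_{ik}(\mathbf W).
\end{aligned}\tag{4}
$$

With $u=U_{ik}/W_{ik}$, we have

$$
\frac{\partial F}{\partial U_{ik}}
=\Big[u^{a}\nabla^+_{ik}(\mathbf W)-\nabla^+_{ik}(\mathbf U)\Big]
+\Big[\nabla^-_{ik}(\mathbf U)-u^{-b}\nabla^-_{ik}(\mathbf W)\Big].\tag{5}
$$

By (4), both brackets are nonnegative if $u=t$, and both are nonpositive if $u=1/t$.

*Step 2: Growing the box*

Given $\mathbf V>0$, clip it to the box:

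$$
U_{ik}(t)=\min\big\{tW_{ik},\ \max\{W_{ik}/t,\ V_{ik}\}\big\},\qquad t\ge1.
$$

This path is continuous and piecewise smooth. It starts at $\mathbf W$ and equals $\mathbf V$ for large $t$. A rising entry equals $tW_{ik}$, where (5) is nonnegative. A falling entry equals $W_{ik}/t$, where (5) is nonpositive. Hence every term of

$$
\frac{d}{dt}F(\mathbf U(t))=\sum_{ik}\frac{\partial F}{\partial U_{ik}}\,U_{ik}'(t)
$$

is nonnegative, and $F(\mathbf V)\ge F(\mathbf W)=0$. ∎

The statement in [6] also assumes that $p\ge2$ and that a nonzero stationary point exists. Neither assumption was used.

### B. The exponents

Theorem 1 asserts only that suitable exponents exist. Their values matter in practice, because a smaller difference $\psi_{\max}-\psi_{\min}$ gives a longer step. The values constructed in [6] follow from the standard device of linearizing concave terms [3]–[6].

**Corollary 2:** *The function (3) is auxiliary for any $\psi_{\max}>\psi_{\min}$ such that*

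$$
\begin{aligned}
\psi_{\max}&\ge\max\big(\{1\}\cup\{\text{exponents of increasing monomials}\}\big),\\
\psi_{\min}&\le\min\big(\{1\}\cup\{\text{exponents of decreasing monomials}\}\big).
\end{aligned}\tag{6}
$$

*Proof:* An increasing monomial with $\tau_d<1$, or a decreasing one with $\tau_d>1$, has negative second derivative. Replace each such monomial by its tangent at $(\mathbf{WH})_{ij}$, kept as a separate term. The new objective has the form (1), lies above $\mathcal J$, and has the same value and the same $\nabla^\pm$ at $\mathbf W$. Its increasing monomials have exponents in $[1,\psi_{\max}]$, and its decreasing ones have exponents in $[\psi_{\min},1]$. The preceding proof therefore applies to it with $a=\psi_{\max}-1$ and $b=1-\psi_{\min}$. ∎

In [6], a convex monomial is assigned the exponent $\tau_d$ and a concave one the exponent $1$. This is $\max(1,\tau_d)$ for an increasing monomial and $\min(1,\tau_d)$ for a decreasing one. Both kinds occur in the setting of [6], so the largest and smallest assigned exponents are exactly the two bounds in (6).

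A logarithmic term $f\ln(\mathbf{VH})_{ij}$ contributes $f(\mathbf{VH})_{ij}^{-1}H_{kj}$ to (2). Both proofs apply unchanged if it is counted as a monomial of exponent $0$, increasing for $f>0$ and decreasing for $f<0$. No limit has to be taken.

### C. The update rule

**Corollary 3:** *Suppose (3) is auxiliary and all $\nabla^\pm_{ik}(\mathbf W)$ are positive. Put*

$$
W_{ik}^{\text{new}}=W_{ik}\left(\frac{\nabla^-_{ik}(\mathbf W)}{\nabla^+_{ik}(\mathbf W)}\right)^{\eta},\qquad \eta=\frac1{\psi_{\max}-\psi_{\min}}.\tag{7}
$$

*Then $\mathcal J(\mathbf W^{\text{new}})<\mathcal J(\mathbf W)$ unless the gradient vanishes at $\mathbf W$.*

*Proof:* With $u=V_{ik}/W_{ik}$,

$$
\frac{\partial G}{\partial V_{ik}}=u^{\psi_{\min}-1}\left(u^{1/\eta}\nabla^+_{ik}(\mathbf W)-\nabla^-_{ik}(\mathbf W)\right).
$$

This is negative for $V_{ik}<W^{\text{new}}_{ik}$ and positive for $V_{ik}>W^{\text{new}}_{ik}$. So $\mathbf W^{\text{new}}$ is the unique minimizer of the separable function $G(\cdot,\mathbf W)$. If the gradient is nonzero, then $\mathbf W^{\text{new}}\ne\mathbf W$, and

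$$
\mathcal J(\mathbf W^{\text{new}})\le G(\mathbf W^{\text{new}},\mathbf W)<G(\mathbf W,\mathbf W)=\mathcal J(\mathbf W).\qquad∎
$$

Table I lists the outcome of (6) and (7) for objectives defined in [6, Table IV]. The resulting rules agree with [6, Table V].

**TABLE I. Exponents for separable objectives**

| objective | increasing exponents | decreasing exponents | $\eta$ |
|---|---|---|---|
| Euclidean | $2$ | $1$ | $1$ |
| I-divergence | $1$ | $0$ | $1$ |
| Itakura-Saito | $0$ | $-1$ | $1/2$ |
| α-divergence, $\alpha>0$ | $1$ | $1-\alpha$ | $1/\alpha$ |
| α-divergence, $\alpha<0$ | $1-\alpha$ | $1$ | $-1/\alpha$ |
| β-divergence | $\beta+1$ | $\beta$ | $1/\max(\beta,\,1,\,1-\beta)$ |
| Log-Quad | $2,\ 1$ | $1,\ 0$ | $1/2$ |
| αβ-Bregman, $\alpha>1$, $0<\beta<1$ | $\alpha,\ \beta$ | $\alpha-1,\ \beta-1$ | $1/(\alpha-\beta+1)$ |

## IV. Non-Separable, Quadratic, and Non-Polynomial Cases

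Nothing in this section is needed for Theorem 1. Its proof used the form (1) only to obtain (4), and (4) holds much more widely.

Say that a function $g\ge0$ on positive matrices has *order* $a\ge0$ if

$$
t^{-a}g(\mathbf W)\le g(\mathbf U)\le t^ag(\mathbf W)
$$

whenever $\mathbf W>0$, $t\ge1$ and $\mathbf W/t\le\mathbf U\le t\mathbf W$. The following rules are immediate from the definition.

- A nonnegative constant has order $0$, and a matrix entry has order $1$.
- If $g$ and $h$ have orders $a$ and $a'$, then $g+h$ has order $\max(a,a')$ and $gh$ has order $a+a'$.
- If $g>0$ has order $a$, then $g^\tau$ has order $|\tau|a$.

**Theorem 4:** *Let $\mathcal J$ be continuously differentiable on positive matrices, with gradient $\nabla^+-\nabla^-$. Suppose every $\nabla^+_{ik}$ has order $a$ and every $\nabla^-_{ik}$ has order $b$, where $a+b>0$. Then (3) is auxiliary with $\psi_{\max}=1+a$ and $\psi_{\min}=1-b$, and Corollary 3 holds with $\eta=1/(a+b)$.*

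*Proof:* The hypothesis is (4). The proof of Theorem 1 from (5) onward, and the proof of Corollary 3, apply word for word. ∎

### A. Non-separable objectives

Let $S=\sum_{ij}g_{ij}(\mathbf{VH})_{ij}^{\phi}$, where the $g_{ij}\ge0$ are not all zero. A term $\nu S^\tau$ has partial derivatives

$$
\nu\tau\phi\,S^{\tau-1}\sum_jg_{ij}(\mathbf{VH})_{ij}^{\phi-1}H_{kj}.
$$

Each has a fixed sign, and its absolute value has order $|\phi||\tau-1|+|\phi-1|$. For a term $\nu\ln S$, the same order formula holds with $\tau=0$. Theorem 4 thus covers finite sums of such terms, including the γ- and Rényi divergences.

### B. Quadratic factorizations

Replace $(\mathbf{VH})_{ij}$ in (1) by a nonzero polynomial $P_{ij}(\mathbf V)$ with nonnegative coefficients and degree at most $q$, where $q\ge1$. Each gradient term

$$
f_{dij}\tau_dP_{ij}^{\tau_d-1}\,\frac{\partial P_{ij}}{\partial V_{ik}}
$$

has a fixed sign, and its absolute value has order $q|\tau_d-1|+q-1$. For the Euclidean distance and the approximation $\mathbf{VYV}^T$ with $\mathbf Y\ge0$, this gives $a=3$ and $b=1$. Hence $\eta=1/4$, as in [6, Eq. (29)].

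### C. Divergences without a finite monomial expansion

The relative Jensen-Shannon divergence and the Arimoto distance are named in [6, Section VII] as lying outside that method. We take them in the following entrywise forms, with $x=X_{ij}\ge0$ and $y=(\mathbf{VH})_{ij}$.

The relative Jensen-Shannon term is $2x\ln\frac{2x}{x+y}+y-x$, with $0\ln0=0$. Its derivative in $y$ is $1-2x/(x+y)$. Theorem 4 applies with $a=0$ and $b=1$, so $\eta=1$.

For $\alpha>0$ and $\alpha\ne1$, let $M=\big((x^\alpha+y^\alpha)/2\big)^{1/\alpha}$. The Arimoto term is $\big(M-\tfrac{x+y}2\big)/(\alpha-1)$, and its derivative in $y$ is

$$
\frac{(y/M)^{\alpha-1}-1}{2(\alpha-1)}.
$$

The ratio $y/M=\big((1+x^\alpha y^{-\alpha})/2\big)^{-1/\alpha}$ has order $1$. One part of the gradient therefore has order $|\alpha-1|$ and the other has order $0$, so $\eta=1/|\alpha-1|$.

## V. Discussion

We have proved the theorem of Yang and Oja from one scaling estimate and the chain rule. The original proof constructs a bound for each monomial and then has to reconcile their exponents. The present proof checks the final function directly, so Jensen's inequality, the merging lemma and the accompanying case analysis all disappear. Curvature enters only in Corollary 2, where it improves the exponents for objectives with concave terms.

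For the separable objectives (1), we recover the exponents of [6] exactly. In the extensions of Section IV, the exponent obtained by counting orders is always safe, but it can be smaller than the one obtained from the specialized bounds in [6, Sections IV and V]. The dual I-divergence is not of the form (1) and still requires a limiting argument, as in [6]. Finally, the results concern descent of the objective. For convergence of the iterates, see [7], [8].
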